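# On sensing capacity of contiguous sampling and filtering for sparse Gaussian signals: the exact high SNR limit and the price of time invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensing capacity on a one-dimensional field when each sensor reports a noisy weighted sum of consecutive locations. The signal is i.i.d. Bernoulli–Gaussian with sparsity $\alpha$, the distortion is squared error, and the SNR is held fixed as the field grows. Suppose there are $R\le1$ sensors per location, with windows of mean length at most an integer $L$. We show that the infimum of the distortion over placements, real gains, estimators and SNR is exactly the overflow rate of a buffer of size $R(L-1)$, fed by the support of the signal and drained at rate $R$. A single $L$-tap filter followed by evenly spread downsampling approaches this limit. For downsampling by an integer $d\ge2$ the limit has a closed form, which is asymptotic to $(1-\alpha)/(2L)$ when $\alpha=1/d$. For fixed $2\le d<L$ we also determine the excess distortion at large SNR, up to constants in the exponent. It is $\exp(-\Theta(\sqrt{\log SNR}))$ for the best filter, and $\exp(-\Theta(\log SNR/\log\log SNR))$ when the taps may change from sensor to sensor.

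## I. Introduction

In this paper we ask how much is lost when each sensor sees only a short stretch of a sparse field. The restriction arises for a camera with a limited view. It also arises when a signal is filtered and then downsampled [2], in which case all sensors must use the same gains as well.

Aeron, Zhao and Saligrama [1] considered both architectures under the fixed SNR model
$$\mathbf Y=\sqrt{SNR}\,\mathbf G\mathbf X+\mathbf N. \tag{1}$$
They bounded the *sensing capacity*, the number of locations per sensor that can be reconstructed within a given distortion. From a bound involving the correlation of successive rows of $\mathbf G$, they argued that filtering has poor capacity. They also noted a tradeoff between filter length and downsampling factor, which they described as loose. We find the exact form of this tradeoff in the high SNR limit for their continuous signal model, and then bound from both sides the SNR needed to approach it.

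Much is known without the restriction. Wu and Verdú [3] showed that any sampling rate above $\alpha$ permits stable recovery with dense matrices. Donoho, Javanmard and Montanari [4] reached this rate by message passing with band matrices, whose width grows with the signal length. Renna et al. [5] studied low-noise phase transitions for Gaussian mixtures. Shirazinia and Dey [6] used the error of an oracle that knows the support as a design criterion. Sarangi et al. [7] studied the identifiability of binary signals after filtering and downsampling. We are not aware of an exact distortion for Bernoulli–Gaussian signals and windows of bounded length.

Our approach treats each nonzero entry as a job and each sensor as a server that can handle one job in its window. Jobs left unserved cannot be estimated, even by the oracle. We show that suitable gains allow as many jobs to be recovered without knowing the support. Those gains must differ widely in size, which amplifies noise, and this conflict determines the dependence on SNR. The paper is organized as follows.

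1. Section II gives the set-up and lists the results.
2. Section III bounds the distortion of every contiguous network from below.
3. Section IV gives a construction.
4. Section V combines the two to obtain the sensing capacity, and Section VI compares it with existing bounds.
5. Section VII shows the effect of time invariance at finite SNR.

The two longer proofs are in the Appendix.

## II. Problem Set-up

**Fixed SNR model.** In (1), $\mathbf G\in\mathbb R^{m\times n}$ has rows of Euclidean norm at most one, and $\mathbf N$ is standard Gaussian. Requiring norm exactly one changes nothing, since scaling up a row can only help.

**Signal.** We have $X_i=B_iZ_i$, where $B_i\sim\text{Bernoulli}(\alpha)$ with $0<\alpha<1$, and $Z_i\sim\mathcal N(0,1)$. These variables and the noise are independent. The support $S=\{i:B_i=1\}$ is unknown to the estimator. We set $X_i=0$ outside $\{1,\dots,n\}$. The distortion is $\limsup_n\frac1n\mathbf E\|\mathbf X-\hat{\mathbf X}(\mathbf Y)\|^2$.

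**Contiguous sampling.** Each row of $\mathbf G$ is supported on a nonempty interval, its *window*. Wrap-around is allowed. Fix $0<R\le1$ and an integer $L\ge1$. Let $D(R,L,SNR)$ be the infimum of the distortion over all estimators and all networks with $\limsup m/n\le R$ and mean window length at most $L$.

**Filtering.** A filter with taps $h_0,\dots,h_{L-1}$, sampled at times $t_r$, has $G_{ri}=h_{t_r-i}$. We keep every sample whose window meets the field. *Downsampling by $d$* means that the $t_r$ form a progression with step $d$. For such sampling, let $D_{\rm fil}(SNR)$ be the infimum of the distortion over filters. Let $D_{\rm var}(SNR)$ be the infimum over arbitrary gains on the same windows.

**The buffer.** Put $\nu=R(L-1)$ and $q_0=0$, and define
$$q_i=\min\{\nu,(q_{i-1}+B_i-R)_+\},\qquad o_i=(q_{i-1}+B_i-R-\nu)_+ .$$
Thus $q_i$ is the content of the buffer and $o_i$ is the overflow. A long enough run of zeros empties the buffer, so the process is regenerative and the overflow rate
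$$\Lambda(R,L)=\lim_n\frac1n\sum_{i=1}^n\mathbf E\,o_i$$
exists.

We prove the following results.

1. $\lim_{SNR\to\infty}D(R,L,SNR)=\Lambda(R,L)$, and filters approach this limit (Theorem 5.1).
2. For $R=1/d$ the limit has a closed form (Corollary 5.2).
3. For $2\le d<L$, the best filter approaches the limit more slowly than the best time-varying gains. We determine both rates up to constants in the exponent (Theorem 7.1).

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha,R,L$.

**Remark 2.1.** The criterion in [1] is $\Pr(\frac1n\|\mathbf X-\hat{\mathbf X}\|^2>d_0)\to0$, and our bounds apply to it too. Our estimate of each $X_i$ is bounded and uses only sensors within a bounded distance, so its distortion concentrates by Chebyshev's inequality. Conversely, take an estimator that meets this criterion and project it onto the ball of radius $\sqrt{2n}$. The ball contains $\mathbf X$ with probability tending to one, and uniform integrability gives expected distortion at most $d_0+o(1)$.

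## III. Bounds to the performance of contiguous sensors: lower bounds

Call a set of locations *matchable* if its members can be assigned to distinct sensors whose windows contain them. Let $\operatorname{def}(S)$ be $|S|$ minus the size of a largest matchable subset of $S$.

**Lemma 3.1.** For any gains, SNR and estimator, $\mathbf E[\|\mathbf X-\hat{\mathbf X}\|^2\mid S]\ge\operatorname{def}(S)$.

*Proof.* Given $S$, the least mean squared error is
$$\operatorname{tr}(I+SNR\,\mathbf G_S^T\mathbf G_S)^{-1}\ge|S|-\operatorname{rank}\mathbf G_S. \tag{2}$$
A nonzero minor has a nonzero term in its expansion. Hence linearly independent columns form a matchable set. ∎

**Lemma 3.2.** Every sequence of contiguous networks with $\limsup m/n\le R$ and mean window length at most $L$ satisfies
$$\mathbf E\operatorname{def}(S)\ge n\Lambda(R,L)-o(n).$$

*Proof.* Discard $o(n)$ sensors with the longest windows so that $m\le Rn$. This changes $\operatorname{def}(S)$ by $o(n)$ and does not raise the mean length.

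Regard the locations as a cycle and fix a maximum matching. Move each matched location forward to the last location of its sensor's window. Let $f_i$ indicate that $i$ is matched. Let $y_i$ count the moves ending at $i$, and let $z_i$ count those passing from $i$ to $i+1$. Then
$$z_i=z_{i-1}+f_i-y_i,\qquad 0\le f_i\le B_i. \tag{3}$$
Here $y_i$ is at most the number of windows ending at $i$, and $z_i$ is at most the number of windows continuing from $i$ to $i+1$. Summed over $i$, these bounds are at most $Rn$ and $\nu n$ respectively.

Keep $S$ fixed, do this for each of the $n$ rotations of the network, and average. The averages, for which we keep the same letters, satisfy (3) together with $y_i\le R$ and $0\le z_i\le\nu$. The law of $S$ is rotation invariant, so
$$\mathbf E\operatorname{def}(S)=\mathbf E\sum_i(B_i-f_i).$$

Put $\Delta_i=\sum_{j\le i}(B_j-f_j-o_j)$. We claim that $\Delta_i\ge(q_i-z_i)_+$, which holds for $i=0$. If it holds for $i-1$, then
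$$q_i+o_i=(q_{i-1}+B_i-R)_+\le z_i+(B_i-f_i)+\Delta_{i-1},$$
so $\Delta_i\ge q_i-z_i$. If $o_i=0$, then $\Delta_i\ge\Delta_{i-1}\ge0$. If $o_i>0$, then $q_i=\nu\ge z_i$, and again $\Delta_i\ge0$. This proves the claim, and $\Delta_n\ge0$ gives the lemma. ∎

### A. Comment on the proof technique

Inequality (2) is the standard oracle bound. Buffer recursions are familiar from convolutional codes on erasure channels, where the positions of the unknowns are given [8], [9]. Matchings in banded graphs are studied as "chains" in manufacturing flexibility [10], [11]. The averaging above and the rounding in Lemma 4.1 are in the spirit of Hajek's theorem on evenly spread sequences [12].

## IV. Constructive upper bound to the distortion

For $u\in[0,1)$ take the sampling times $t_r=\lceil(r-u)/R\rceil$ and the windows $\{t_r-L+1,\dots,t_r\}$. The times are distinct, and $m=Rn+O(1)$. Sensor $r$ sees location $i$ exactly when
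$$(i-1)R<r-u\le iR+\nu. \tag{4}$$
For $R=1/d$ this is downsampling by $d$.

**Lemma 4.1.** For each $n$ there is a $u$ with $\mathbf E\operatorname{def}(S)\le\sum_{i\le n}\mathbf E\,o_i$.

*Proof.* Give $i\in S$ the interval
$$\big((i-1)R+q_{i-1},\ (i-1)R+q_{i-1}+1-o_i\big].$$
Its right end is at most $iR+q_i$, which is nondecreasing in $i$. So the intervals are disjoint, and each lies in the range (4). Match $i$ to $r$ if its interval contains $r-u$. For uniform $u$, such an $r$ exists with probability $1-o_i$. Average over $S$ and choose a value of $u$ that does at least as well as the average. ∎

Define the integer matrix $V_{ri}=\binom{L-1}{t_r-i}$, and call its columns $v_i$. The next fact is classical [13] and has been used for convolutional codes [14].

**Lemma 4.2.** For every $S$, $\operatorname{rank}V_S=|S|-\operatorname{def}(S)$.

*Proof.* Sort the locations and the sampling times of a maximum matching as $i_1<\dots<i_k$ and $\tau_1<\dots<\tau_k$. Sorting preserves the inequalities $0\le\tau_j-i_j\le L-1$.

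The entry $\binom{L-1}{\tau-i}$ counts paths from $i$ to $\tau$ with $L-1$ steps, each of size $0$ or $1$. By the Lindström–Gessel–Viennot lemma, the $k\times k$ minor is the signed count of vertex-disjoint path systems. Disjoint paths cannot change order, so all signs are positive. The paths $s\mapsto\min(i_j+s,\tau_j)$ are disjoint, so the minor is nonzero. The opposite inequality was shown in Lemma 3.1. ∎

It remains to dispense with knowledge of the support. We give the locations widely different strengths and null them one after another, as in successive decoding for multiple access [15]. Call $\lambda:\mathbb Z\to\mathbb Z$ an *$(M,K)$-ranking* if it has two properties.

- **(a)** The levels $\lambda(i)$ of locations at distance at most $M+L$ differ by at most $K$.
- **(b)** Between any two locations of equal level at distance less than $M$, there are $L$ consecutive locations of higher level.

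**Lemma 4.3.** Let $M$ be sufficiently large, let $\lambda$ be an $(M,K)$-ranking, and put $\theta=2^{-4LM}$. On its full window, let sensor $r$ have unit-norm gains proportional to $V_{ri}\theta^{\lambda(i)}$. If $SNR\ge\theta^{-2K-2}$, there is an estimator with
$$\mathbf E\|\mathbf X-\hat{\mathbf X}\|^2\le\mathbf E\operatorname{def}(S)+Cne^{-cM}.$$

*Proof.* See Appendix A. ∎

We use two rankings.

*Time-invariant gains.* Take $\lambda(i)=-i$ and $K=M+L$. The gains are then those of the single filter
$$h(z)\propto(1+\theta z)^{L-1}. \tag{5}$$
The SNR condition holds once $\log SNR\ge CM^2$. By Lemmas 4.1 and 4.3, for large SNR the distortion is at most
$$\Lambda(R,L)+\exp(-c\sqrt{\log SNR}). \tag{6}$$

*Time-varying gains.* Put $k=\lceil\log_2M\rceil$, and write $i=gL+j$ with $0\le j<L$. Let $\omega(g)$ be the largest $w\le k$ such that $2^w$ divides $g$, and set $\lambda(i)=L\omega(g)+j$. This is the ruler sequence used for ranking the vertices of a path [16].

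Property (a) holds with $K=L(k+1)$. For (b), two locations of equal level at distance less than $M$ lie in groups that are odd multiples of the same $2^w$, with $w<k$. A multiple of $2^{w+1}$ lies between them, and its group has higher levels. The SNR condition now holds once $\log SNR\ge CM\log M$. So for large SNR the distortion is at most
$$\Lambda(R,L)+\exp\Big(-c\,\frac{\log SNR}{\log\log SNR}\Big). \tag{7}$$

## V. Sensing Capacity: contiguous sampling and filtering

Let $C_L(d_0)$ be the supremum of $1/R$ such that contiguous networks with mean window length at most $L$ reach distortion $d_0$ at some fixed SNR.

**Theorem 5.1.** For the model of Section II, every $0<R\le1$ and every integer $L\ge1$,
$$\inf_{SNR}D(R,L,SNR)=\lim_{SNR\to\infty}D(R,L,SNR)=\Lambda(R,L).$$
The filters (5), with $\theta$ chosen according to the SNR, approach this value. For $0<d_0<\alpha$ we have $C_L(d_0)=1/R^*$, where $R^*$ is the unique root of $\Lambda(R,L)=d_0$ in $(0,1)$.

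*Proof.* Lemmas 3.1 and 3.2 give $D\ge\Lambda$ at every SNR, and (6) gives the limit.

Splitting the field between two networks shows that the limit is convex in $R$. Also $\alpha-R\le\Lambda\le\alpha$ and $\Lambda(1,L)=0$. Hence $\Lambda$ is continuous, and strictly decreasing where it is positive. The statement about $C_L$ follows. ∎

So in the high SNR limit nothing is gained from irregular placement, unequal window lengths, time-varying gains, or being told the support.

**Corollary 5.2.** For an integer $d\ge2$,
$$\Lambda(1/d,L)=\alpha-\frac1d+\frac1{d\,A_L},\qquad\text{where}\quad\sum_{L\ge1}A_Lz^{L-1}=\frac1{1-\alpha-z+\alpha z^d}. \tag{8}$$
If $\alpha=1/d$, then $\Lambda\sim(1-\alpha)/(2L)$ as $L\to\infty$. For $d=2$ and $\alpha=\frac12$, we have $\Lambda=1/(4L)$ for every $L$.

*Proof.* The chain $dq_i$ lives on $\{0,\dots,L-1\}$. It moves down by $1$ with probability $1-\alpha$ and up by $d-1$ with probability $\alpha$, truncated at both ends. Let $\pi$ be its stationary law. Service goes unused only when $q_{i-1}=0$ and $B_i=0$. Therefore
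$$\alpha=\Lambda+\frac{1-(1-\alpha)\pi_0}{d}.$$
Balance across the cut between $k$ and $k+1$ gives
$$(1-\alpha)\pi_{k+1}=\alpha(\pi_k+\dots+\pi_{k-d+2}),\qquad 0\le k\le L-2,$$
where $\pi_j=0$ for $j<0$. Thus $\pi_0,\dots,\pi_{L-1}$ are the first $L$ coefficients of
$$\frac{(1-\alpha)\pi_0}{1-\alpha(1+z+\dots+z^{d-1})}.$$
Dividing by $1-z$ sums them, which gives $(1-\alpha)\pi_0A_L=1$. This proves (8).

For $\alpha=1/d$, the sequence $\pi_k/\pi_0$ is the renewal sequence for steps uniform on $\{1,\dots,d-1\}$. It tends to $2/d$, so $\pi_0\sim d/(2L)$. For $d=2$ and $\alpha=\frac12$, the series in (8) is $2/(1-z)^2$, so $A_L=2L$. ∎

## VI. Comparison with existing bounds

For unrestricted matrices the high SNR distortion is $(\alpha-R)_+$, by (2), the results of [3] and time sharing. Formula (8) gives the exact additional cost of windows of length $L$. At the critical rate $R=\alpha=1/d$, a small distortion $d_0$ requires $(1+o(1))(1-\alpha)/(2d_0)$ taps. That many suffice at a high enough SNR, however long the field is.

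The bound for deterministic matrices in [1] grows like $\log SNR$ whenever successive rows are not parallel, so it does not detect the finite ceiling $C_L(d_0)$. Long filters also need not have strongly correlated rows: for (5) the correlation is $O(\theta)$. In the high SNR limit, filtering is as good as any contiguous architecture for this signal model. Its actual cost appears at finite SNR, as we show next.

These conclusions use real gains and Gaussian amplitudes. They do not cover the $\{0,1\}$ ensemble or the binary signals of [1].

## VII. Effect of time invariance of $\mathbf G$

**Theorem 7.1.** Fix $0<\alpha<1$ and integers $2\le d<L$, and put $\Lambda=\Lambda(1/d,L)$. For all sufficiently large SNR,
$$e^{-C\sqrt{\log SNR}}\le D_{\rm fil}(SNR)-\Lambda\le e^{-c\sqrt{\log SNR}},$$
$$SNR^{-C/\log\log SNR}\le D_{\rm var}(SNR)-\Lambda\le SNR^{-c/\log\log SNR}.$$

Equivalently, to come within $\epsilon$ of the limit a filter needs $\log SNR$ of order $\log^2(1/\epsilon)$. Time-varying gains need order $\log(1/\epsilon)\log\log(1/\epsilon)$. In neither case does an SNR polynomial in $1/\epsilon$ suffice.

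The upper bounds are (6) and (7). For the lower bounds we find supports that are matchable but still hard to estimate.

A *block* is an interval of locations, and its *core* is what remains after removing $L$ locations at each end. A *witness of strength $\eta$* is a family of one or two matchable subsets of the core, of equal size, with the following property. If $S$ is uniform on the family and $X_S$ is standard Gaussian, then every estimator has mean squared error at least $\eta$.

**Lemma 7.2.** Let $2\le d<L$, $SNR\ge1$ and $M\ge9$. There is a length $W\le CM$ such that, for any gains, every block of length $W$ has a witness of strength
$$\eta\ge e^{-CM}SNR^{-C/\log M}.$$
For a filter, one can take $\eta\ge e^{-CM}SNR^{-C/M}$.

*Proof.* See Appendix B. ∎

*Proof of the lower bounds in Theorem 7.1.* Take $\lfloor n/W\rfloor$ disjoint blocks and fix a witness in each. Flag a block if its intersection with $S$ belongs to its witness. This has probability at least $\min(\alpha,1-\alpha)^W\ge e^{-CM}$.

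Tell the estimator which blocks are flagged, and also the support $S'$ outside them. A sensor that sees the core of a flagged block sees nothing outside that block. So, given this side information, the flagged blocks and the remainder are independent estimation problems.

Each flagged block contributes error at least $\eta$. By Lemma 3.1 the remainder contributes at least $\operatorname{def}(S')$. This equals $\operatorname{def}(S)$, because the flagged parts are matchable to sensors of their own. Lemma 3.2 now shows that the distortion is at least $\Lambda+e^{-CM}\eta/W$. Taking $M=\lceil\sqrt{\log SNR}\rceil$ gives both bounds. ∎

The constants $c$ and $C$ in Theorem 7.1 are not matched, and the exact distortion at moderate SNR remains open.

## VIII. Appendix

### A. Proof of Lemma 4.3

Let $\lambda_r$ be the lowest level in window $r$. The gains are
$$G_{ri}=V_{ri}\theta^{\lambda(i)-\lambda_r}/\kappa_r,\qquad 1\le\kappa_r\le2^L.$$
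By (a), every gain in the window is at least $2^{-L}\theta^K$.

**Clusters.** Call a sensor *empty* if its window misses $S$. Delete all locations seen by empty sensors, and call the remaining maximal intervals *clusters*. Distinct clusters are separated by at least $L$ deleted locations, so no sensor sees two of them. Within distance $M/2$ on each side of a location there are at least $cM$ disjoint windows, unless the field ends first. Hence the location lies in a cluster longer than $M$ with probability at most $Ce^{-cM}$.

The estimator declares sensor $r$ empty if $|Y_r|\le M$. For an empty sensor this fails with probability at most $2e^{-M^2/2}$. For a nonempty sensor, $Y_r$ given $S$ is centered Gaussian with standard deviation at least $2^{-L}/\theta$, so the test fails with probability at most $2^LM\theta$.

The estimator outputs zero at locations that appear deleted, and in clusters that appear longer than $M$. For a given location, this decision uses only sensors whose windows come within distance $M$ of it.

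**The set to be recovered.** Let $J$ be a cluster of length at most $M$. For $i\in J$, let $Q(i)$ consist of the locations reachable from $i$ by steps shorter than $L$, through locations of $J$ with level at most $\lambda(i)$. These sets have three properties.

- By (b), every member of $Q(i)$ other than $i$ has level below $\lambda(i)$.
- If $j\in Q(i)$, then $Q(j)\subseteq Q(i)$.
- A location of $J\setminus Q(i)$ that shares a sensor with $Q(i)$ has level above $\lambda(i)$.

Define a set $A\subseteq S$ in order of increasing level. Put $i\in S\cap J$ into $A$ if
$$v_i\notin H_i:=\operatorname{span}\{v_j:j\in A\cap Q(i),\ j\ne i\}.$$
For $j\in S\cap J$, the column $v_j$ then lies in the span of the columns indexed by $A\cap Q(j)$. In particular, $H_i$ contains $v_j$ for every $j\in S\cap Q(i)$ other than $i$.

In longer clusters, put all of the support into $A$. The set $A$ depends only on $S$, and its columns span those of $S$. Lemma 4.2 therefore gives
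$$|S\setminus A|\le\operatorname{def}(S). \tag{9}$$

**Decoding a cluster.** Rescale the observations to
$$\tilde Y_r=\frac{\kappa_r\theta^{\lambda_r}}{\sqrt{SNR}}\,Y_r=\sum_jV_{rj}\theta^{\lambda(j)}X_j+\frac{\kappa_r\theta^{\lambda_r}}{\sqrt{SNR}}\,N_r .$$
Process $J$ in order of increasing level, and suppose that the accepted locations so far agree with $A$. If $v_i\in H_i$, output $0$. Otherwise let $w$ be the component of $v_i$ orthogonal to $H_i$, scaled so that $\langle w,v_i\rangle=1$, and compute
$$\xi_i=\theta^{-\lambda(i)}\langle w,\tilde{\mathbf Y}\rangle .$$
If $|\xi_i|>\sqrt\theta$, accept $i$ and output $\xi_i$ clipped to $[-M,M]$. Otherwise output $0$.

The vector $w$ is supported on the sensors that see $Q(i)$. Its squared norm is a ratio of two Gram determinants, and the denominator is a positive integer. Hadamard's inequality thus gives $\|w\|\le2^{LM}$.

The vector $w$ annihilates every active column other than $v_i$ whose level is at most $\lambda(i)$. Columns of higher level enter $\xi_i$ with a factor of at most $\theta$. By (a) and the SNR condition, each noise coordinate enters with a factor of at most $2^L\theta$.

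Suppose that $|X_j|\le M$ on $J$, and that $|N_r|\le M$ for the at most $M+L$ sensors that see $J$. Then for large $M$,
$$|\xi_i-X_i|\le2^{LM}\,2^L(2M+L)M\theta\le\sqrt\theta .$$
Suppose also that all nonzero $X_j$ in $J$ exceed $2\sqrt\theta$ in magnitude. Then $i$ is accepted exactly when $i\in A$, and the induction continues.

**The error.** For a given $i$, the conditions above and the relevant emptiness tests all hold outside an event of probability $Ce^{-cM}$. When they hold,
$$|\hat X_i-X_i\mathbf 1\{i\in A\}|\le\sqrt\theta .$$
Always $|\hat X_i|\le M$. Applying the Cauchy–Schwarz inequality on the exceptional event, we get
$$\mathbf E(X_i-\hat X_i)^2\le\Pr(i\in S\setminus A)+3\sqrt\theta+CM^2e^{-cM/2}.$$
Summing over $i$ and using (9) proves the lemma. ∎

### B. Proof of Lemma 7.2

**Two kinds of witness.** First, a matchable subset $P$ of the core with $\sigma_{\min}(\mathbf G_P)\le SNR^{-1/2}$ is a witness of strength $\frac12$, by the trace formula in (2). So we may assume that
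$$\|\mathbf Gx\|_2\ge SNR^{-1/2}\|x\|_2\quad\text{whenever }x\text{ is supported on a matchable subset of the core.} \tag{10}$$

Second, let $P$ be a subset of the core such that the kernel of $\mathbf G_P$ is spanned by a single vector $v$. Suppose that $|v_i|=\|v\|_\infty$ and $|v_j|\ge\delta|v_i|$ for some $j\ne i$ and $\delta>0$. Call this a *$\delta$-tie*. The sets $P\setminus\{j\}$ and $P\setminus\{i\}$ have independent columns, so they are matchable.

The map $\Phi x=x-(x_i/v_i)v$ takes vectors supported on $P\setminus\{j\}$ to vectors supported on $P\setminus\{i\}$. It preserves $\mathbf Gx$ and has Jacobian $|v_j/v_i|\in[\delta,1]$. Let $\varphi$ be the standard Gaussian density in dimension $|P|-1$. Even an estimator $F$ that sees $\mathbf Gx$ without noise has error
$$\frac12\int\Big(\varphi(x)\|x-F(\mathbf Gx)\|^2+\Big|\frac{v_j}{v_i}\Big|\varphi(\Phi x)\|\Phi x-F(\mathbf Gx)\|^2\Big)dx\ \ge\ \frac\delta4\int\min\{\varphi(x),\varphi(\Phi x)\}\,\|x-\Phi x\|^2dx .$$
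On the box $[\frac12,1]^{|P|-1}$ we have $\|\Phi x\|_\infty\le2$ and $\|x-\Phi x\|\ge\frac12$. Hence a $\delta$-tie gives a witness of strength $\delta e^{-C|P|}$. It remains to find a tie with $\delta$ not too small.

**A chain of cells.** After a shift, sensor $t$ has window $\{td-L+1,\dots,td\}$. Put $\ell=\lceil L/d\rceil\ge2$ and $p=2\ell-1$. Location $a_t=td$ is seen exactly by the sensors $t,\dots,t+\ell-1$. Location $b_t=td-1$ is seen by sensor $t$, and only by sensors in that same range. Define
$$T_0=\{a_0,\dots,a_\ell\}\cup\{b_1,\dots,b_{\ell-1}\},\qquad U_0=T_0\setminus\{b_{\ell-1}\}.$$
These sets are seen only by the sensors $0,\dots,p$. The following three assignments are perfect matchings. In each, $b_j$ goes to sensor $j$.

- $T_0$ onto $\{0,\dots,p\}$: send $a_0$ to $0$, and $a_t$ to $t+\ell-1$ for $t\ge1$.
- $U_0$ onto $\{1,\dots,p\}$: send $a_t$ to $t+\ell-1$.
- $U_0$ onto $\{0,\dots,p-1\}$: send $a_0$ to $0$, and $a_t$ to $t+\ell-2$ for $t\ge1$.

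Let $T_k$ and $U_k$ be the translates by $kpd$. The *cells* $T_k$ are disjoint, and $T_{k-1}$ and $T_k$ share only sensor $kp$. With $W=(M+3)pd+2L$, we may assume that the core contains $T_0,\dots,T_{M+1}$. Each of the sets
$$T_s\cup U_{s+1}\cup\dots\cup U_t\qquad\text{and}\qquad U_s\cup\dots\cup U_{t-1}\cup T_t\qquad(s\le t)$$
is perfectly matched to the sensors that see it. By (10), its square matrix is invertible.

Let $1\le k\le M$. The matrices of $T_{k-1}\cup U_k$ and $U_k\cup T_{k+1}$ are block triangular. So the matrix of $U_k$ becomes invertible when either of its two end rows is removed. It follows that some vector on $U_k$ has an image that is nonzero at both end rows and zero elsewhere.

Scaling these vectors in turn, we obtain nonzero multiples $f_k$ of the coordinate vectors $e_{kp}$, and vectors $\beta_k$ supported on $U_k$, with
$$\mathbf G\beta_k=f_k-f_{k+1}.$$
Let $x_k$ and $y_k$ be the unique vectors supported on $T_k$ with $\mathbf Gx_k=f_k$ and $\mathbf Gy_k=f_{k+1}$. Then $\beta_k=x_k-y_k$. Put
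$$w_k=\max\{\|x_k\|_\infty,\|y_k\|_\infty,\|\beta_k\|_\infty\}.$$
By the triangle inequality, at least two of these three norms are $w_k/2$ or more.

For $1\le s<t\le M$, the vector
$$v^{s,t}=y_s-\beta_{s+1}-\dots-\beta_{t-1}-x_t$$
satisfies $\mathbf Gv^{s,t}=0$, and its pieces have disjoint supports. It spans the kernel on $T_s\cup U_{s+1}\cup\dots\cup U_{t-1}\cup T_t$, since this set is an invertible one with a single column added. The set has $O(M)$ elements.

**Noise limits the range of the $w_k$.** We claim that
$$w_t\ge\rho\,w_s\quad\text{for }2\le s,t\le M-1,\qquad\text{where }\rho=(8\ell\,SNR)^{-1/2}. \tag{11}$$
Suppose $s<t$. One of $y_s$ and $\beta_s$ has norm at least $w_s/2$. Accordingly take $v^{s,t}$ or $v^{s-1,t}$, and delete its last piece. The result has norm at least $w_s/2$, has matchable support, and is mapped to $f_t$. Since $f_t=\mathbf Gx_t$ has one nonzero coordinate and the rows have norm at most one, $\|f_t\|_2\le\sqrt{2\ell}\,w_t$. Now (10) gives (11). For $s>t$, use $x_s$ or $\beta_s$, take $v^{t,s}$ or $v^{t,s+1}$, and delete the first piece.

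**Avoiding ties requires a large range.** Suppose there is no $\delta$-tie. Let $I\subseteq\{1,\dots,M\}$ be an interval, and put $w_I=\max_{k\in I}w_k$. Call $k\in I$ *heavy* if $w_k\ge2\delta w_I$. We claim that
$$\text{at most two interior points of }I\text{ are heavy.} \tag{12}$$
For a heavy $k$, either $\|\beta_k\|_\infty\ge\delta w_I$, or both $\|x_k\|_\infty$ and $\|y_k\|_\infty$ are at least $\delta w_I$. Two interior points $s<t$ of the first kind give a tie in $v^{s-1,t+1}$. Two of the second kind give a tie in $v^{s,t}$. In both cases we use that every entry of the vector is at most $w_I$ in magnitude. This proves (12).

**Arbitrary gains.** We use the usual splitting argument for unique-maximum colorings of a path [16], [17]. Put $j=\lfloor\log_3M\rfloor-1\ge1$ and $\delta=\frac12\rho^{1/j}$, and suppose there is no $\delta$-tie.

Remove from $I$ its end points and its heavy points. By (12), what remains contains an interval $I'$ with
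$$|I'|+2\ge(|I|+2)/3\qquad\text{and}\qquad w_{I'}<2\delta w_I.$$
Starting from $I=\{2,\dots,M-1\}$, we can do this $j$ times and still have a nonempty interval. On it, $w_t<(2\delta)^jw_I=\rho\,w_I$, which contradicts (11). So a $\delta$-tie exists, with $\delta\ge c\,SNR^{-C/\log M}$.

**Filters.** All cells now have the same matrix. Hence $(x_{k+1},y_{k+1},\beta_{k+1})$ is a fixed scalar multiple of the translate of $(x_k,y_k,\beta_k)$, and $w_k$ is a geometric sequence. By (11), its ratio and the reciprocal of its ratio are both at least $\rho^{1/(M-3)}$.

Put $\delta=\frac12\rho^{4/(M-3)}$. In an interval of five indices every index is then heavy, so (12) fails. Thus a $\delta$-tie exists, with $\delta\ge c\,SNR^{-C/M}$. ∎
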